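# Sharp Generalization Rates for Adversarially Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with bounded Frobenius norms has generalization gap $O(n^{-1/2})$ on $n$ samples, whatever its width and input dimension. We determine what becomes of this guarantee under $\ell_2$ and $\ell_\infty$ attacks of Euclidean radius $\epsilon$. At any fixed depth of at least two, and for $\epsilon$ below an absolute constant, the worst-case size-independent robust gap is

$$\widetilde\Theta\big(n^{-1/2}+\sqrt{\epsilon}\;n^{-1/4}\big).$$

Robustness therefore changes the exponent of the rate. We also find the sharp dependence on width. The upper bound covers every iterate of projected adversarial diffusion training, on every graph. The lower bound is attained by networks with zero robust training loss and zero clean test loss. Finally, we show that averaging networks trained on random subsamples restores the rate $n^{-1/2}$.

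## 1. Introduction

Neural networks often have more parameters than training samples, so useful generalization bounds must depend on the magnitude of the weights rather than their number. For standard training, Golowich, Rakhlin and Shamir [1] proved such a bound, of order $n^{-1/2}$.

Adversarial training produces much larger gaps, a phenomenon called *robust overfitting* [2]. Xiao et al. [3] studied it through algorithmic stability. Hosseini, Cao and Sayed [4] carried that analysis to diffusion over $K$ agents with $N$ samples each. For smooth convex losses and step-sizes $\mu_t$, they obtained a gap of order $(\epsilon+\frac{1}{KN})\sum_t\mu_t$. This bound grows with training time and does not vanish as the sample grows. They left open both non-convex models and the mitigation of robust overfitting.

A second line of work bounds the *adversarial Rademacher complexity*, which controls all training algorithms at once. Linear predictors retain the rate $n^{-1/2}$ [5, 6, 7]. For neural networks, the bounds in [5, 6] concern surrogate losses. Bounds for the robust loss itself carry the square root of the parameter count [7, 8] or the input dimension [9], and a related margin bound carries the square root of the width [10]. Logarithmic dependence on size is possible under $\ell_1$-type norms [11], which can be polynomially larger than Frobenius norms. The known lower bounds, in contrast, have the order of the linear case [8]. Robust empirical risk minimization can fail for specially designed classes [12], but it has remained unclear whether the extra factors are real for ordinary networks.

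We show that they are real, and we determine their size. Let $h$ be the width of the first hidden layer and $d$ the input dimension. The results are as follows.

1. The robust gap is $\widetilde O\big(\sqrt{\min\{h,\,d,\,1+\epsilon\sqrt n\}/n}\big)$ at every fixed depth, uniformly over training algorithms, training times and graphs (Theorem 1).
2. The gap can be $\Omega\big(\sqrt{\min\{h,\,1+\epsilon^2d,\,1+\epsilon\sqrt n\}/n}\big)$, already with one hidden layer (Theorem 2). This is the main result. It rules out a robust analogue of [1] and shows that the square-root dependence on width and dimension cannot be removed, even for $\ell_2$ attacks.
3. For convex losses of the network output, an average of $M$ networks trained on random subsamples has gap $O(n^{-1/2}+\epsilon M^{-1/2})$ (Theorem 3).

## 2. Problem Setting

There are $K$ agents. Agent $k$ holds $N$ samples $(x_{k,i},y_{k,i})$ from a distribution $\mathcal D_k$, and all $n\triangleq KN\ge2$ samples are independent. The agents train a ReLU network

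$$f_w(x)=W_L\big[W_{L-1}\cdots[W_1x]_+\cdots\big]_+,\qquad L\ge2,$$

where $W_1\in\mathbb R^{h\times d}$ and $W_L$ is a row vector. The remaining widths are arbitrary. The parameter $w=(W_1,\dots,W_L)$ lies in

$$\mathcal W\triangleq\{w:\ \|W_l\|_F\le1\text{ for all }l\}.$$

The perturbation set is either the ball or its inscribed cube:

$$\Delta=\{\delta:\|\delta\|_2\le\epsilon\}\qquad\text{or}\qquad\Delta=\{\delta:\|\delta\|_\infty\le\epsilon/\sqrt d\}.$$

All results hold for both choices. Given a loss $\varphi$, define

$$g(w;x,y)\triangleq\max_{\delta\in\Delta}\varphi\big(f_w(x+\delta),y\big),$$

$$R(w)\triangleq\frac1K\sum_{k}\mathbb E_{\mathcal D_k}\,g(w;x,y),\qquad R_S(w)\triangleq\frac1n\sum_{k,i}g(w;x_{k,i},y_{k,i}).$$

**Assumption 1 (Normalization).** Features satisfy $\|x\|_2\le1$, and $0\le\epsilon\le1$. For every $y$, the map $\varphi(\cdot,y)$ is 1-Lipschitz and $|\varphi(0,y)|\le1$. □

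Other norm bounds follow by homogeneity. If $\|x\|_2\le B$ and $\|W_l\|_F\le B_l$, replace $\epsilon$ by $\epsilon/B$ and multiply the rates by $B\prod_lB_l$.

One possible training method is adversarial diffusion [4] with a projection step:

$$\phi_{k,t}=\mathrm{Proj}_{\mathcal W}\big(w_{k,t-1}-\mu_t\nabla g(w_{k,t-1};x_{k,t},y_{k,t})\big),\qquad w_{k,t}=\sum_j a_{jk}\,\phi_{j,t}.\tag{1}$$

Here $[a_{jk}]$ is doubly stochastic and $\nabla g$ is any generalized gradient. Every iterate lies in $\mathcal W$, so its expected generalization gap is at most

$$\mathcal G_n\triangleq\sup_{\varphi,\,\mathcal D_1,\dots,\mathcal D_K}\mathbb E\,\sup_{w\in\mathcal W}\big[R(w)-R_S(w)\big].$$

We study $\mathcal G_n$ together with the adversarial Rademacher complexity

$$\mathfrak R_n\triangleq\sup_{\|x_i\|_2\le1,\ y_i=\pm1}\mathbb E\,\sup_{w\in\mathcal W}\frac1n\sum_{i=1}^n\sigma_i\min_{\delta\in\Delta}y_if_w(x_i+\delta),$$

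where the $\sigma_i$ are independent uniform signs. The symbols $c$, $C$ and the constants in $O(\cdot)$ are absolute. Tildes hide powers of $\log n$, with the depth held fixed.

## 3. Generalization Analysis

The analysis has three steps: (i) compress the attack to a few dimensions, (ii) cover the resulting class of losses, and (iii) show that a network can use each of these dimensions to store additional labels. All proofs are in the appendices.

An attack affects the network only through the set $W_1\Delta$. At accuracy $\gamma$, this set has effective dimension about $\epsilon^2/\gamma^2$.

**Lemma 1 (Compression of the attack).** For $0<\gamma\le\frac12$, put

$$k=1+\lfloor64\epsilon^2/\gamma^2\rfloor,\qquad r(\gamma)=\min\{h,d,k\}.$$

There is a family of at most $(17/\gamma)^{kr(\gamma)}$ subsets of the unit ball of $\mathbb R^k$, each with at most $(9/\gamma)^{r(\gamma)}$ points, with the following property. Whenever $\|W_1\|_F\le1$, some set $\mathcal U$ in the family and some $U\in\mathbb R^{h\times k}$ with $\|U\|_F\le1$ make the Hausdorff distance between $W_1\Delta$ and $U\mathcal U$ at most $\gamma$. □

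For the ball we use spectral truncation, as in [13]. For the cube we sample the generators of a zonotope, as in [14]. We then follow [9] in treating discretized attacks as additional inputs.

**Lemma 2 (Covering of the robust loss).** Fix $n$ samples and $1/n\le\gamma\le\frac12$. The set $\{(g(w;x_i,y_i))_{i\le n}:w\in\mathcal W\}$ has a $2\gamma$-cover in the maximum norm whose cardinality has logarithm at most $CL\,r(\gamma)\gamma^{-2}\log^3n$. □

**Theorem 1 (Upper bound).** Under Assumption 1,

$$\max\{\mathcal G_n,\mathfrak R_n\}\le C\sqrt L\,(\log n)^{5/2}\sqrt{\frac{\min\{h,\ d,\ 1+\epsilon\sqrt n\}}{n}}.\tag{2}$$

□

For the converse, we count the points whose robustness can be switched on and off independently.

**Definition 1 (Robust shattering).** A set $X$ in the unit ball is *robustly $\gamma$-shattered* if, for every $Y\subseteq X$, some $w\in\mathcal W$ satisfies $f_w(x)\ge\gamma$ for all $x\in X$, and

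$$\min_{\delta\in\Delta}f_w(x+\delta)\ge\gamma\quad(x\in Y),\qquad\min_{\delta\in\Delta}f_w(x+\delta)=0\quad(x\in X\setminus Y).$$

□

**Lemma 3 (Robust shattering by one hidden layer).** There are absolute constants $\epsilon_0\in(0,\frac14]$ and $C_0\ge2$ with the following property. Let $\kappa=2^{11}$, let $D=\kappa^\ell$ for an integer $\ell\ge1$, let $0<\epsilon\le\epsilon_0$, and put $I=\lceil\epsilon_0^2D/\epsilon^2\rceil$. If $h\ge C_0D$ and $d\ge C_0I$, then at every depth $L\ge2$ some set of $ID/2$ points is robustly $\gamma$-shattered with

$$\gamma=\frac{\epsilon}{C_0\sqrt D}.$$

□

Without attacks, only $O(L/\gamma^2)$ points can be shattered at scale $\gamma$ [1]. Lemma 3 gives order $D/\gamma^2$ points.

To obtain the extra factor, we store a table with $I$ rows and $D$ columns in the first layer, and let each input name one entry. The perturbation acts as a claimed proof that this entry is zero. The network outputs a penalty that vanishes on a correct proof. Error-correcting codes ensure that every proof of a false claim has a large penalty, although the claim concerns only one of $D$ bits. This viewpoint comes from probabilistically checkable proofs of proximity [15]. The nested code adapts ideas of Kumar and Mon [16] and Cohen and Yankovitz [17], and we prove all the properties we need.

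**Theorem 2 (Lower bound).** If $0\le\epsilon\le\epsilon_0$, then for all $L\ge2$ and all $h,d\ge1$,

$$\min\{\mathcal G_n,\mathfrak R_n\}\ge c\,\sqrt{\frac{\min\{h,\ 1+\epsilon^2d,\ 1+\epsilon\sqrt n\}}{n}}.\tag{3}$$

The bound on $\mathcal G_n$ holds with a hinge loss and identically distributed agents. □

The two theorems match whenever $d\ge n$. In particular, for $\epsilon\le\epsilon_0$,

$$\sup_{h,d}\mathcal G_n=\widetilde\Theta\big(n^{-1/2}+\sqrt\epsilon\,n^{-1/4}\big).$$

They also match in every dimension when $\epsilon\in(0,\epsilon_0]$ is fixed:

$$\mathcal G_n=\widetilde\Theta\Big(\sqrt{\min\{h,d,\sqrt n\}/n}\Big).$$

Both statements hold for $\mathfrak R_n$ as well. Thus, in high dimension, attacks with $\epsilon\le n^{-1/2}$ leave the rate unchanged up to logarithms. For larger attacks, widening the network at fixed norm enlarges the worst-case gap until the width reaches $\epsilon\sqrt n$.

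## 4. Optimization-Generalization Trade-off

Let $\epsilon_{\rm opt}$ be the expected suboptimality of an iterate $w_{k,T}$ of (1) for the empirical risk. Theorem 1 gives, for every agent, graph and training time,

$$\mathbb E R(w_{k,T})-\min_{\mathcal W}R\le\epsilon_{\rm opt}+\widetilde O\big((KN)^{-1/2}+\sqrt\epsilon\,(KN)^{-1/4}\big).$$

Exact optimization does not remove the last term.

**Corollary 1 (Robust overfitting of exact minimizers).** Let $0<\epsilon\le\epsilon_0$, $0<\gamma\le c\epsilon$, $h\ge\epsilon^2/\gamma^2$ and $d\ge1/\gamma^2$. Take $\varphi(u,y)=[\gamma-yu]_+$. There is a distribution with $\min_{\mathcal W}R=0$ such that every sample of size $n\le c\epsilon^2/\gamma^4$ admits $w\in\mathcal W$ with

$$R_S(w)=0,\qquad\mathbb E\,\varphi(f_w(x),y)=0,\qquad R(w)\ge\gamma/2.$$

The state in which all agents hold this $w$ is a fixed point of (1) on every graph. □

The agents can avoid such solutions by changing how they combine their work. Consider the following form of bagging [18].

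1. Each agent independently draws $N_k\sim\mathrm{Poisson}(N/2)$ once, and retains its first $\min\{N_k,N\}$ samples.
2. In each of $M$ independent runs, every retained sample is selected independently with probability $\frac12$. Let $B_j$ be the selection in run $j$.
3. In run $j$, each agent shuffles its selected samples. The agents then apply a fixed, possibly randomized, training rule to obtain $w_j\in\mathcal W$.
4. The predictor is $\bar f=\frac1M\sum_jf_{w_j}$.

The training rule may be (1), on any graph and for any duration, so no samples need to be exchanged. Define $R(\bar f)$ by replacing $f_w$ with $\bar f$ in the robust risk, and write

$$\widehat R_B(w)\triangleq\frac4n\sum_{i\in B}g(w;x_i,y_i).$$

**Theorem 3 (Averaging restores the standard rate).** Suppose Assumption 1 holds, $\varphi(\cdot,y)$ is convex, and $N\ge12\log n$. For every training rule,

$$\mathbb E R(\bar f)\le\mathbb E\,\frac1M\sum_{j=1}^M\widehat R_{B_j}(w_j)+C\sqrt{\frac Ln}+\frac{3\epsilon}{\sqrt M}.\tag{4}$$

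If each run minimizes $\widehat R_{B_j}$ to expected accuracy $\epsilon_{\rm opt}$ and $M\ge\epsilon^2n$, then

$$\mathbb E R(\bar f)\le\min_{\mathcal W}R+\epsilon_{\rm opt}+C\sqrt{L/n}.$$

□

The proof fixes each attack before the subsample is drawn. To our knowledge, this leave-one-out use of bagging for robust learning is due to Montasser [19], for binary classes of finite VC dimension. Theorem 3 adapts it to real-valued networks and heterogeneous agents, with an ensemble size independent of the architecture.

## 5. Conclusion

Adversarial perturbations slow the size-independent generalization rate of norm-bounded ReLU networks from $n^{-1/2}$ to $n^{-1/4}$, and averaging over subsamples recovers the faster rate.

Our lower bound concerns uniform convergence and worst-case minimizers. It does not show that gradient training from a random initialization reaches these minimizers. Its constants, including $\epsilon_0$, are very small. The logarithmic factors, the dependence on depth, and the difference between $d$ and $\epsilon^2d$ in (2) and (3) remain open.

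## Appendix A. Proof of the Upper Bound

Besides symmetrization, scalar contraction, Hoeffding's inequality and Dudley's entropy integral, the appendices use four published results.

**(F1)** [1, Theorem 1]. For bias-free ReLU networks of depth $L$ with $\|W_l\|_F\le B_l$, and points $x_1,\dots,x_m$ of norm at most $B$,

$$\mathbb E\sup_f\sum_{i=1}^m\sigma_if(x_i)\le B\big(\sqrt{2L\log2}+1\big)\sqrt m\prod_lB_l.$$

**(F2)** [20, Theorem 4.4]. Consider a class of $[-1,1]$-valued functions on $m$ points, and let $0<a<1$ and $0<t<\frac12$. If $v\ge1$ bounds its fat-shattering dimension at scale $cat$, then its covering number at radius $t$ in the maximum norm has logarithm at most $Cv\log(2m/t)\log^a(2m)$.

Here $v$ points are fat-shattered at scale $t$ if there are levels $\lambda_i$ such that, for every sign pattern $\sigma$, some $f$ in the class satisfies $\sigma_i(f(x_i)-\lambda_i)\ge t$ for all $i$.

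**(F3)** [21]. If $|\psi_j(\delta)-\psi_j(\delta')|\le\|V_j(\delta-\delta')\|_2$ on $\Delta$ for matrices $V_j$, then

$$\mathbb E\sup_{\delta\in\Delta}\sum_j\sigma_j\psi_j(\delta)\le\sqrt2\,\mathbb E\sup_{\delta\in\Delta}\sum_j\langle\xi_j,V_j\delta\rangle,$$

where the entries of the vectors $\xi_j$ are independent uniform signs.

**(F4)** [22, Theorem 4.4.5]. An $I\times D$ matrix with $I\ge D$ and independent centered entries in $[-1,1]$ has operator norm at most $C\sqrt I$ with positive probability.

### A.1. Proof of Lemma 1

Write $r=r(\gamma)$. Let $\Delta_k\subset\mathbb R^k$ be the ball or cube of Euclidean radius $\epsilon$, of the same type as $\Delta$. We first find $U$ with $\|U\|_F\le1$ and rank at most $r$ such that $U\Delta_k$ is within Hausdorff distance $\gamma/2$ of $W_1\Delta$. If $\epsilon W_1=0$, take $U=0$.

*The ball.* Let the columns of $U$ be the first $k$ left singular vectors of $W_1$, multiplied by their singular values and padded with zeros if necessary. Every discarded singular value is at most $1/\sqrt k$. The distance is therefore at most $\epsilon/\sqrt k\le\gamma/2$.

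*The cube.* Let $v_1,\dots,v_d$ be the columns of $W_1$, and put

$$\Lambda=\frac{\epsilon}{\sqrt d}\sum_i\|v_i\|_2\le\epsilon.$$

Let $\zeta$ equal $v_i/\|v_i\|_2$ with probability proportional to $\|v_i\|_2$. The support function of $W_1\Delta$ is $u\mapsto\Lambda\,\mathbb E|\langle\zeta,u\rangle|$. For independent copies $\zeta_1,\dots,\zeta_k$, symmetrization and contraction give

$$\mathbb E\sup_{\|u\|_2\le1}\Big|\frac1k\sum_j|\langle\zeta_j,u\rangle|-\mathbb E|\langle\zeta,u\rangle|\Big|\le\frac4k\,\mathbb E\Big\|\sum_j\sigma_j\zeta_j\Big\|_2\le\frac4{\sqrt k}.$$

Fix a realization that meets this bound, and set $U=\frac{\Lambda}{\epsilon\sqrt k}[\zeta_1,\dots,\zeta_k]$. Then $U\Delta_k$ has support function $\frac\Lambda k\sum_j|\langle\zeta_j,u\rangle|$. The Hausdorff distance between compact convex sets is the largest difference of their support functions on the unit ball. It is therefore at most $4\epsilon/\sqrt k\le\gamma/2$. The norm and rank conditions hold by construction.

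*Discretization.* Take a $\gamma/8$-net of the Frobenius unit ball of $\mathbb R^{r\times k}$ with at most $(17/\gamma)^{rk}$ elements. For each element $\widehat V$, choose $\mathcal U\subset\Delta_k$ with at most $(9/\gamma)^r$ points such that $\widehat V\mathcal U$ is a $\gamma/4$-net of $\widehat V\Delta_k$. Both cardinalities follow from the usual volume bound. These sets $\mathcal U$ form the family.

Write $U=OV$, where $O\in\mathbb R^{h\times r}$ has orthonormal columns, and choose $\widehat V$ within $\gamma/8$ of $V$. Then $U\mathcal U$ is a net of $U\Delta_k$ of radius $\gamma/4+2\gamma/8=\gamma/2$. The triangle inequality completes the proof. ∎

### A.2. Proof of Lemma 2

Write $f_w(x)=G_w(W_1x)$, where $G_w$ is 1-Lipschitz. With $U$ and $\mathcal U$ from Lemma 1,

$$\Big|g(w;x_i,y_i)-\max_{u\in\mathcal U}\varphi\big(G_w(W_1x_i+Uu),y_i\big)\Big|\le\gamma.\tag{5}$$

Fix $\mathcal U$. The map $(x,u)\mapsto G_w(W_1x+Uu)$ is a depth-$L$ ReLU network whose first layer $[W_1,U]$ has Frobenius norm at most $\sqrt2$. We evaluate it on the $m\le n|\mathcal U|$ points $(x_i,u)$. These have norm at most $\sqrt2$, so all values lie in $[-2,2]$.

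If such networks fat-shatter $v$ of these points at scale $t$, then (F1) gives $tv\le C\sqrt{Lv}$. Hence $v\le CL/t^2$. Apply (F2) to half of the network output, with $t=\gamma/2$ and $a=1/\log\log(16m)$. Since $\log^a(2m)\le e$, we obtain a $\gamma$-cover whose cardinality has logarithm at most

$$CL\gamma^{-2}\big(\log\log(16m)\big)^2\log(2m/\gamma).$$

For $\gamma\ge1/n$ we have $\log(2m/\gamma)\le Cr(\gamma)\log n$ and $r(\gamma)\le65n^2$. The last display is thus at most $CLr(\gamma)\gamma^{-2}\log^3n$.

Replacing the network by an element of this cover changes the maximum in (5) by at most $\gamma$. Taking the union over $\mathcal U$ adds at most $kr(\gamma)\log(17/\gamma)\le Cr(\gamma)\gamma^{-2}\log n$ to the logarithm. ∎

### A.3. Proof of Theorem 1

Let $r_0=\min\{h,d,1+\epsilon\sqrt n\}$ and $\alpha=\sqrt{r_0/n}$. Since $|g|\le3$, we may assume $\alpha\le\frac12$.

For $\gamma\ge\alpha$ we have $r(\gamma)\le65r_0$. This is immediate if $r_0=\min\{h,d\}$. Otherwise it follows from $\epsilon^2/\gamma^2\le\epsilon^2n/r_0\le r_0$.

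Dudley's integral and Lemma 2 now give, for every fixed sample,

$$\mathbb E\sup_w\frac1n\sum_i\sigma_ig(w;x_i,y_i)\le C\alpha+C\sqrt{\frac{Lr_0\log^3n}{n}}\Big(1+\int_\alpha^{1/2}\frac{d\gamma}{\gamma}\Big).$$

This is at most the right side of (2). Symmetrization requires only independence of the samples, so it yields the bound on $\mathcal G_n$. The choice $\varphi(u,y)=-yu$ yields the bound on $\mathfrak R_n$. ∎

## Appendix B. Proof of the Lower Bound

### B.1. Proof of Lemma 3

We write $\operatorname{avg}$ for an arithmetic mean, taken to be zero over an empty list. The *relative weight* of a binary vector is its fraction of ones.

**Step 1: Parity checks.** A *check of length $q$* on $\{0,1\}^k$ is a tuple $\tau\in[k]^q$. A vector $e$ *violates* $\tau$ if $\sum_je_{\tau_j}$ is odd.

*Claim.* Let $E\subseteq\{0,1\}^k$ be nonempty, with all relative weights at least $\beta>0$. If $q\ge1/\beta$ is odd and $r>8\log|E|$, then there is a list of $r$ checks of length $q$ such that every $e\in E$ violates at least $r/8$ of them.

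To prove this, draw the checks uniformly and independently. A vector of relative weight $\omega\ge\beta$ violates each one with probability

$$\tfrac12\big(1-(1-2\omega)^q\big)\ge\tfrac12(1-e^{-2})>\tfrac38.$$

By Hoeffding's inequality, it violates fewer than $r/8$ checks with probability at most $e^{-r/8}$. A union bound over $E$ proves the claim.

**Step 2: A nested code.** For $0\le l\le\ell$, divide $[D]$ into consecutive *level-$l$ blocks* of length $k_l=D/\kappa^l$. Set

$$\lambda_l=34^{-2}4^{-l},\qquad\beta_l=\frac{\lambda_l}{5\kappa}.$$

For $l\ge1$, let $E_l\subset\{0,1\}^{k_l}$ consist of the vectors with relative weight in $[\beta_l,\lambda_l]$. If $E_l$ is empty, let $\mathcal H_l$ be the empty list. Otherwise $\lambda_lk_l\ge1$ and

$$\log|E_l|\le\lambda_lk_l\log(e/\lambda_l)\le2\sqrt{\lambda_l}\,k_l.$$

Step 1 then gives a list $\mathcal H_l$ of at most $17\sqrt{\lambda_l}\,k_l=2^{-l-1}k_l$ checks, each of length $O(4^l)$. Every vector of $E_l$ violates at least one eighth of them.

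Let $\mathcal C\subseteq\mathbb F_2^D$ consist of the words whose restriction to every level-$l$ block satisfies $\mathcal H_l$, for all $l\ge1$. This imposes at most $\sum_{l\ge1}2^{-l-1}D\le D/2$ linear equations. Hence there is a set $\mathcal B$ of $D/2$ coordinates such that every assignment of bits on $\mathcal B$ extends to a word of $\mathcal C$.

We also encode addresses. For $b\in[D]$, define $p(b)\in\{0,1\}^{\ell\times\kappa}$ by setting $p_{l,j}(b)=1$ exactly when the level-$l$ block containing $b$ is the $j$th sub-block of its parent. Apply Step 1 to all nonzero vectors in $\{0,1\}^{\ell\kappa}$. This gives $r_*=8\ell\kappa$ checks $\tau^1,\dots,\tau^{r_*}$ of length $O(\ell)$. Let $t(b)\in\{0,1\}^{r_*}$ list the parities of $p(b)$ on these checks.

**Step 3: The penalty.** For real $u$, let $\bar u$ be a nearest point of $\{0,1\}$, with a fixed rule for ties. Define

$$\chi(u)=|u-\bar u|=[-u]_++[u]_+-2[u-\tfrac12]_++2[u-1]_+,$$

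$$\operatorname{Par}(u_1,\dots,u_q)=\operatorname{dist}\Big(\sum_ju_j,\ \{0,2,\dots,2q\}\Big)+\sum_j\chi(u_j),$$

$$\operatorname{Copy}(p,u,v)=[p-1+u-v]_++[p-1-u+v]_++2\big(\chi(p)+\chi(u)+\chi(v)\big).$$

The $\chi$ terms pay for rounding the arguments. Therefore

$$\operatorname{Par}(u_1,\dots,u_q)\ge\bar u_1\oplus\dots\oplus\bar u_q,\qquad\operatorname{Copy}(p,u,v)\ge\mathbf 1\{\bar p=1,\ \bar u\ne\bar v\},\tag{6}$$

with equality on binary arguments.

The penalty has four groups of real variables:

- a table row $z\in\mathbb R^D$;
- an encoded address $t\in\mathbb R^{r_*}$;
- a claimed path $p\in\mathbb R^{\ell\times\kappa}$;
- claimed blocks $s^l\in\mathbb R^{k_l}$, for $0\le l\le\ell$.

Write $s^{l-1}_{j,i}$ for entry $i$ of the $j$th sub-block of $s^{l-1}$, and $s_\tau$ for the tuple of entries of $s$ indexed by $\tau$. Note that $s^\ell$ is a scalar. Define

$$\begin{aligned}
\Pi={}&16\operatorname*{avg}_{j\le r_*}\operatorname{Par}(t_j,p_{\tau^j})+\frac2{\beta_0}\operatorname*{avg}_{i\le D}\Big(\big||z_i|-|s^0_i|\big|+\chi(s_i^0)\Big)\\
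&+\sum_{l=1}^\ell\Big(\frac1{\beta_l}\operatorname*{avg}_{i\le k_l}\sum_{j=1}^{\kappa}\operatorname{Copy}(p_{l,j},s^{l-1}_{j,i},s^l_i)+8\operatorname*{avg}_{\tau\in\mathcal H_l}\operatorname{Par}(s^l_\tau)\Big)+2|s^\ell|.
\end{aligned}\tag{7}$$

Every term is nonnegative.

**Step 4: What the penalty verifies.** Fix $\mathbf c\in\mathcal C$ and $b\in[D]$. Let $\mathbf c^l$ be the restriction of $\mathbf c$ to the level-$l$ block containing $b$.

*Completeness.* Suppose $\mathbf c_b=0$, $t=t(b)$, and $|z_i|=\mathbf c_i$ for all $i$. Then $p=p(b)$ and $s^l=\mathbf c^l$ give $\Pi=0$.

*Soundness.* Suppose

$$\operatorname*{avg}_i\big||z_i|-\mathbf c_i\big|\le\frac{\beta_0}2,\qquad\operatorname*{avg}_j|t_j-t_j(b)|\le\frac1{32}.\tag{8}$$

We show that, for arbitrary real $p,s^0,\dots,s^\ell$, the inequality $\Pi<1$ forces $\bar p=p(b)$ and $\mathbf c_b=0$.

By (6) and the first term of (7), the parities of $\bar p$ differ from $\bar t$ on less than $1/16$ of the address checks. By (8), $\bar t$ differs from $t(b)$ on at most $1/16$ of them. Thus $\bar p\oplus p(b)$ violates less than one eighth of the checks, so it is zero.

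Next we prove by induction that

$$e^l\triangleq\bar s^l\oplus\mathbf c^l\quad\text{has relative weight less than }\beta_l.\tag{9}$$

For $l=0$, use

$$|\bar s^0_i-\mathbf c_i|\le\chi(s_i^0)+\big||s^0_i|-|z_i|\big|+\big||z_i|-\mathbf c_i\big|$$

together with (8) and the second term of (7).

Assume (9) at level $l-1$. The sub-block of $\bar s^{l-1}$ selected by $p(b)$ differs from $\mathbf c^l$ in fewer than $\beta_{l-1}k_{l-1}=4\kappa\beta_lk_l$ places. By the Copy term, it differs from $\bar s^l$ in fewer than $\beta_lk_l$ places. So $e^l$ has relative weight less than $\lambda_l$.

If that weight were at least $\beta_l$, then $e^l\in E_l$. Since $\mathbf c^l$ satisfies $\mathcal H_l$, the word $\bar s^l$ would violate at least one eighth of $\mathcal H_l$. By (6), this would give $\Pi\ge1$. Hence (9) holds at level $l$.

At level $\ell$ the block has one entry, so (9) gives $\bar s^\ell=\mathbf c_b$. The last term of (7) gives $|s^\ell|<\frac12$. Therefore $\mathbf c_b=0$.

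**Step 5: Inputs and first-layer weights.** Split an input into four parts:

$$x=(x^{(0)},x^{(1)},x^{(2)},x^{(3)})\in\mathbb R\times\mathbb R^I\times\mathbb R^{r_*}\times\mathbb R^{d-1-I-r_*}.$$

Since $I\ge D$ and $r_*=O(D)$, the last part has at least $d/2$ coordinates when $C_0$ is large. The set to be shattered is

$$X=\Big\{x_{ab}=\tfrac12\big(1,\ e_a,\ t(b)/\sqrt{r_*},\ 0\big):\ a\in[I],\ b\in\mathcal B\Big\},$$

where $e_a$ is a standard basis vector. These $ID/2$ points lie in the unit ball. They are distinct because $b\mapsto t(b)$ is injective.

Fix $Y\subseteq X$. For each $a$, choose $\mathbf c(a)\in\mathcal C$ with $\mathbf c_b(a)=\mathbf 1\{x_{ab}\in Y\}$ for all $b\in\mathcal B$. By (F4), we can choose signs so that the matrix $Z_{ai}=\pm\mathbf c_i(a)$ satisfies $\|Z\|_{\rm op}\le C\sqrt I$. Define the linear functions

$$\theta(x)=2x^{(0)},\qquad z(x)=2Z^\top x^{(1)},\qquad t(x)=2\sqrt{r_*}\,x^{(2)}.$$

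The remaining variables are read from $x^{(3)}$. Let $m_0=\lfloor d/(4\kappa D)\rfloor$, which is at least 1 for large $C_0$. Give each entry of $s^l$ its own group of $m_0\,1024^l$ coordinates. Give each entry of $p$ its own group of $m_0\,1024^\ell$ coordinates. The groups fit, because their total size is

$$m_0D\Big(\sum_{l=0}^\ell2^{-l}+\kappa\ell2^{-\ell}\Big)\le m_0D(2+\kappa)\le d/2.$$

Define each such variable as $\sqrt d/\epsilon$ times the mean of its group. Any binary assignment of $p,s^0,\dots,s^\ell$ is then produced by a perturbation of $x^{(3)}$ with entries in $\{0,\epsilon/\sqrt d\}$. This perturbation belongs to both choices of $\Delta$.

Put $\Lambda=\sqrt D/\epsilon$, and note that $\Lambda32^{-\ell}\ge2^{\ell/2}$. As linear functionals of $x$, the variables have the following Euclidean norms.

| Variable | Norm |
|---|---|
| entries of $z$ | at most $2\sqrt I=O(\Lambda)$ |
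| entries of $s^l$ | $O(\Lambda32^{-l})$ |
| $\theta$, and entries of $p$ and $t$ | $O(\Lambda32^{-\ell})$ |

**Step 6: Realization as a network.** Every term of (7) is a linear combination of ReLUs of affine functions of the variables. For the second term, use

$$\big||z|-|s|\big|=|z+s|+|z-s|-|z|-|s|.$$

The distance in Par is a piecewise linear function of one sum, with $O(q)$ breakpoints in $[0,2q]$ and slopes $\pm1$.

In each ReLU, multiply the constant term by $\theta(x)$ and substitute the functionals of Step 5. The result is a bias-free network $\Phi(x)=\sum_j\alpha_j[\langle v_j,x\rangle]_+$. By positive homogeneity,

$$\Phi(x)=\theta\cdot\Pi\big(z/\theta,\ t/\theta,\ p/\theta,\ s^0/\theta,\dots,s^\ell/\theta\big)\qquad\text{whenever }\theta>0.\tag{10}$$

We bound its width and its *cost* $\sum_j|\alpha_j|\|v_j\|_2$. Suppose that $\theta$ and all arguments of a term have norm at most $\nu$. A Copy term then uses $O(1)$ units at cost $O(\nu)$. A Par term with $q$ arguments uses $O(q)$ units at cost $O(q^2\nu)$. Including the weights in (7), we get the following bounds.

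| Part of (7) | Units | Cost |
|---|---|---|
| address checks | $O(\ell^2)$ | $O(\ell^232^{-\ell}\Lambda)$ |
| table comparison and last term | $O(D)$ | $O(\Lambda)$ |
| level $l$ | $O(4^lk_l)$ | $O(16^l32^{-l}\Lambda)$ |

The sums over $l$ are geometric. Hence $\Phi$ has $O(D)$ units and cost at most $C_1\Lambda$, for an absolute constant $C_1$.

Let $f=\Phi/(C_1\Lambda)$. Rescale each unit so that its incoming and outgoing weights have equal norm. Both layers of $f$ then have Frobenius norm at most 1. For $L>2$, pass the output through single units of weight 1. This produces $[f]_+$, which equals $f$ wherever $\theta>0$. All unused weights are zero.

**Step 7: Arbitrary attacks.** Consider $x_{ab}+\delta$ with any $\|\delta\|_2\le\epsilon$. The attack may act on all four parts of the input. We have $|\theta-1|\le2\epsilon$, so $\theta\ge\frac12$. By Cauchy–Schwarz and $I\le2\epsilon_0^2D/\epsilon^2$,

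$$\operatorname*{avg}_j|t_j-t_j(b)|\le2\epsilon,\qquad\operatorname*{avg}_i|z_i-Z_{ai}|\le\frac{2\epsilon\|Z\|_{\rm op}}{\sqrt D}\le C\epsilon_0.$$

For a small enough absolute constant $\epsilon_0$, the vectors $z/\theta$ and $t/\theta$ therefore satisfy (8) with $\mathbf c=\mathbf c(a)$. We now apply (10) and Step 4.

- If $x_{ab}\in Y$, then $\mathbf c_b(a)=1$. Soundness gives $\Pi\ge1$ for every attack, so $f(x_{ab}+\delta)\ge1/(2C_1\Lambda)$.
- If $x_{ab}\notin Y$, completeness and Step 5 give an attack in $\Delta$ with $f(x_{ab}+\delta)=0$. No attack makes $f$ negative.
- If $\delta=0$, then $p=0\ne p(b)$. Soundness gives $f(x_{ab})\ge1/(2C_1\Lambda)$ at every point of $X$.

Taking $C_0\ge2C_1$, and large enough for the width and dimension requirements, proves the lemma. ∎

### B.2. Proof of Theorem 2

We first record a binomial estimate. A centered binomial variable $\xi$ with variance $v\ge\frac12$ satisfies $\mathbb E\xi^4\le3v^2+v\le5v^2$. Hölder's inequality then gives

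$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\sqrt{v/5}.\tag{11}$$

All agents receive the same distribution, with $y=1$, and we use $\varphi(u,y)=[\gamma-yu]_+$. Let $\rho=\min\{h,\epsilon^2d,\epsilon\sqrt n\}$. It suffices to prove a gap of order $\sqrt{(1+\rho)/n}$.

*Case $\rho<2C_0\kappa$.* Take $\gamma=\frac12$ and $x$ uniform on $\{0,e_1\}$. The zero network has gap zero. The network $x\mapsto[x_1]_+$ has robust loss $\frac12\mathbf 1\{x=0\}$. By (11), the larger of the two gaps has expectation at least $c/\sqrt n$.

*Case $\rho\ge2C_0\kappa$.* Let $D$ be the largest power of $\kappa$ not exceeding $\rho/(2C_0)$. Since $I\le2D/\epsilon^2$, the conditions of Lemma 3 hold, and the shattered set satisfies $2\le|X|\le D^2/\epsilon^2\le n$.

Take $\gamma$ from that lemma and $x$ uniform on $X$. For every $Y\subseteq X$, some network has robust loss exactly $\gamma\mathbf 1\{x\notin Y\}$. Let $n_x$ be the number of occurrences of $x$ in the sample, and choose $Y=\{x:n_x\ge n/|X|\}$. By (11),

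$$\mathbb E\sup_w[R(w)-R_S(w)]\ge\frac\gamma2\sum_{x\in X}\mathbb E\Big|\frac1{|X|}-\frac{n_x}n\Big|\ge c\gamma\sqrt{\frac{|X|}n}.$$

Now $\gamma=\epsilon/(C_0\sqrt D)$ and $|X|\ge\epsilon_0^2D^2/(2\epsilon^2)$. The right side is therefore at least a constant times $\sqrt{D/n}$, and $D\ge\rho/(2C_0\kappa)$.

This proves (3) for $\mathcal G_n$. The robust hinge loss is a 1-Lipschitz function of $\min_\delta yf_w(x+\delta)$. By symmetrization and contraction, the expected gaps above are at most $2\mathfrak R_n$. This proves (3) for $\mathfrak R_n$. ∎

### B.3. Proof of Corollary 1

Let $D$ be the largest power of $\kappa$ with $\epsilon/(C_0\sqrt D)\ge2\gamma$. For small $c$ we have $D\ge\kappa$, and the assumptions on $h$ and $d$ allow us to apply Lemma 3. It gives a robustly $2\gamma$-shattered set $X$ whose size is at least an absolute constant times $\epsilon^2/\gamma^4$. Thus $|X|\ge2n$ for small $c$.

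Take $x$ uniform on $X$ and $y=1$. The choice $Y=X$ shows that $\min R=0$. The choice of $Y$ as the set of sampled points gives the required $w$.

Each training point has robust margin at least $2\gamma$, so its loss vanishes in a neighborhood of $w$. All gradients in (1) are therefore zero at $w$. ∎

## Appendix C. Proof of Theorem 3

**Removing the cap.** Extend each agent's data to an infinite independent sequence, and suppose it retains all $N_k$ samples. The Poisson Chernoff bound gives

$$\Pr\big(\max_kN_k>N\big)\le Ke^{-N/6}\le1/n.$$

All losses are bounded by 3, and $\widehat R_{B_j}(w_j)$ has bounded second moment. By Cauchy–Schwarz, removing the cap changes each expectation in (4) by $O(n^{-1/2})$. We work without the cap from now on.

Let $J$ be the retained data, recorded by agent. Let $B$ be a random selection from $J$, and let $w_B$ be the output of the training rule. Define

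$$\bar g_J(x,y)=\max_{\delta\in\Delta}\mathbb E_B\,\varphi\big(f_{w_B}(x+\delta),y\big),$$

where $\mathbb E_B$ also averages over the shuffling and the randomness of the rule.

**Finite ensembles.** Fix $J$ and a test point $(x,y)$. The functions $\psi_j(\delta)=\varphi(f_{w_j}(x+\delta),y)$ are independent and identically distributed. If $V_j$ is the first layer of $w_j$, then $|\psi_j(\delta)-\psi_j(\delta')|\le\|V_j(\delta-\delta')\|_2$. Convexity of $\varphi$, symmetrization and (F3) give

$$\begin{aligned}
\mathbb E\max_\delta\varphi\big(\bar f(x+\delta),y\big)&\le\mathbb E\max_\delta\frac1M\sum_j\psi_j(\delta)\\
&\le\bar g_J(x,y)+\frac{2\sqrt2\,\epsilon}{M}\,\mathbb E\Big\|\sum_jV_j^\top\xi_j\Big\|_2\\
&\le\bar g_J(x,y)+\frac{3\epsilon}{\sqrt M}.
\end{aligned}\tag{12}$$

The last step uses $\mathbb E\|\sum_jV_j^\top\xi_j\|_2^2=\mathbb E\sum_j\|V_j\|_F^2\le M$.

**Leaving one sample out.** The Poisson law satisfies $m\Pr(N_k=m)=\frac N2\Pr(N_k=m-1)$. The samples of each agent are exchangeable, and $\bar g_J$ does not depend on their order. Applying this identity to each agent and summing gives

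$$\frac1K\sum_k\mathbb E\,\mathbb E_{(x,y)\sim\mathcal D_k}\,\bar g_J(x,y)=\frac2n\,\mathbb E\sum_{i\in J}\bar g_{J\setminus i}(x_i,y_i).\tag{13}$$

Condition on $J$. For each $i\in J$, fix a maximizer $\delta_i$ in the definition of $\bar g_{J\setminus i}(x_i,y_i)$, and put

$$q_i(w)=\varphi\big(f_w(x_i+\delta_i),y_i\big).$$

These attacks do not depend on $B$. A selection from $J\setminus i$ has the law of $B$ conditioned on $i\notin B$, so

$$\bar g_{J\setminus i}(x_i,y_i)=2\,\mathbb E_B\big[\mathbf 1\{i\notin B\}\,q_i(w_B)\big].$$

The variables $\sigma_i=\mathbf 1\{i\notin B\}-\mathbf 1\{i\in B\}$ are independent uniform signs, and $q_i(w)\le g(w;x_i,y_i)$. Hence

$$\sum_{i\in J}\bar g_{J\setminus i}(x_i,y_i)\le2\,\mathbb E_B\sum_{i\in B}g(w_B;x_i,y_i)+2\,\mathbb E_\sigma\sup_{w\in\mathcal W}\sum_{i\in J}\sigma_iq_i(w).\tag{14}$$

The last term is an ordinary Rademacher average on fixed inputs of norm at most 2. By contraction and (F1), it is at most $C\sqrt{L|J|}$. Since $\mathbb E|J|=n/2$, equations (12)–(14) prove (4).

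Finally, for every fixed $w$, we have $\mathbb E\widehat R_B(w)=R(w)$ without the cap, and the cap changes this by $O(n^{-1/2})$. Comparing each $w_j$ with a minimizer of $R$ proves the second statement. ∎
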